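# Infinite-Horizon Alignment as a Finite Markov Game: An Approximate Factorization with Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step alignment with general preferences can be posed as a constant-sum game in which two conversations are compared at every turn. For a finite horizon, Wu et al. (2025) solve this game with $O(\epsilon^{-1})$ optimistic updates, using a factorization of the joint occupancy measure. They leave open the infinite horizon, where that factorization fails.

We restore it approximately, at a cost that depends on neither the discount factor nor a mixing time. In every aperiodic environment with $n$ states, and for every discount factor close enough to one, the problem reduces to a bilinear game with $\mathrm{poly}(n/\epsilon)$ stages. Hence $O(\epsilon^{-1})$ updates give a time-homogeneous $\epsilon$-approximate Nash equilibrium with $O(\log(n/\epsilon))$ bits of memory. For all discount factors, an approximate equilibrium can be computed in time polynomial in the input length, $1/\epsilon$ and an aperiodicity parameter. The main step shows that a finite Markov chain is less sensitive to the pace of a random clock than the central limit theorem suggests. Without aperiodicity, the problem is NP-hard.

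## 1 Introduction

Learning from general preferences replaces reward maximization by the search for a policy that no other policy beats [2–5]. Wu et al. [1] extend this approach to conversations that are judged at every turn. Many interactions, however, have no fixed length. A theory for them should meet three requirements.

- **Desideratum 1: Comparisons at each turn, with no final turn.** Turn $h$ of one conversation is compared with turn $h$ of the other. The opponent may use an exact clock and unlimited memory.
- **Desideratum 2: No mixing assumption.** Conversations contain irreversible decisions and slow changes. The environment may have many recurrent classes and arbitrarily small transition probabilities.
- **Desideratum 3: Horizon-free guarantees.** The number of updates should be $O(\epsilon^{-1})$. Neither the dimension of an update nor the memory of the policy should grow with the effective horizon.

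**Table 1.** Guarantees for multi-step preference games, with accuracy measured per turn. Here $n$ is the number of states and $t_{\rm mix}$ is a mixing-type constant. Logarithms of the problem size are omitted from the update counts. $^\dagger$ holds once $1/(1-\gamma)$ exceeds the polynomial threshold of Theorem 2.

| Algorithm | Horizon | Same-turn comparison | Dynamics | Updates | Stages |
|---|---|---|---|---|---|
| OMPO [1] | finite | ✓ | any | $O(\epsilon^{-1})$ | $H$ |
| OMPO after truncation | discounted | ✓ | any | $O(\epsilon^{-1})$ | $\frac{\log(1/\epsilon)}{1-\gamma}$ |
| HPI [6] | average | ✗ | unichain, aperiodic | $O(t_{\rm mix}^2\epsilon^{-2})$ | $1$ |
| **Paced OMPO (this paper)** | discounted or finite | ✓ | aperiodic | $O(\epsilon^{-1})$ | $\mathrm{poly}(n/\epsilon)^\dagger$ |

Wu et al. identify the obstacle as the lack of an infinite-horizon analogue of their factorization. Two independent conversations share the turn number, so they become correlated once that number is averaged out. Keeping it in the state costs about $1/(1-\gamma)$ stages, which is exponential in the input length.

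We meet all three requirements by replacing the turn number with a private random counter that ticks about $M$ times per effective horizon. Such a counter tells time with relative error $M^{-1/2}$, and an opponent with an exact clock can exploit patterns at that scale. To erase them, the policy randomizes the *pace* of its counter by a relative amount $\eta\gg M^{-1/2}$.

The danger is that a different pace produces different behavior. The usual information bound on this change is of order $\eta\sqrt M$, which is useless exactly when $\eta\gg M^{-1/2}$. We prove a bound of $\widetilde O(n^{4/3}\eta M^{1/3})$, uniformly over all transition probabilities. The gap between the exponents $1/3$ and $1/2$ gives the factorization.

## 2 Problem setting: Infinite-horizon RLHF as a two-player Markov game

### 2.1 Notation

The state and action sets $\mathcal S$ and $\mathcal A$ are finite. We write $n=|\mathcal S|$ and $\mathcal Z=\mathcal S\times\mathcal A$. Distributions are row vectors, and $e_z$ is the point mass at $z$. For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. The letter $C$ denotes an absolute constant that may change from line to line.

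A *rule* is a map $\mathcal S\to\Delta_{\mathcal A}$. Together with the transition function $f(s'|s,a)$, it induces a transition matrix $P$ on $\mathcal S$.

### 2.2 Problem formulation

Two conversations start from the same prompt and then evolve independently under $f$, at turns $h=0,1,\dots$. As in [1], the game splits over initial prompts, so we fix the initial state $s_0$. A policy may be randomized and may depend on the whole history of its own conversation. Let $d_h^\pi$ be the law of $Z_h=(S_h,A_h)$ under $\pi$.

The preference $r:\mathcal Z^2\to[0,1]$ satisfies $r(z,z')+r(z',z)=1$, and we extend it bilinearly. The win rate of $\pi'$ against $\pi$ is

$$
W(\pi',\pi)=\sum_{h\ge0}w_h\,r(d_h^{\pi'},d_h^{\pi}). \tag{Game}
$$

In the discounted game, $w_h=(1-\gamma)\gamma^h$ and $H=1/(1-\gamma)$. Our guarantees also cover the finite-horizon game, where $w_h=1/H$ for $h<H$ and $w_h=0$ afterwards.

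**Definition 1.** A policy $\pi$ is an *$\epsilon$-approximate Nash equilibrium* if $W(\pi',\pi)\le\frac12+\epsilon$ for every policy $\pi'$.

**Assumption 1 (Aperiodicity).** There are an integer $b\ge0$ and a number $\kappa>0$ such that the matrix $P$ of every rule satisfies

$$
\sum_{s'}\min\{P^b(s,s'),P^{b+1}(s,s')\}\ge\kappa\qquad\text{for all }s.
$$

We set $\tau=(b+1)/\kappa$.

The assumption holds for some $(b,\kappa)$ exactly when all recurrent classes of all rules are aperiodic. In that case $\|P^{b+1}-P^b\|$ decreases to zero, uniformly over rules by Dini's theorem. In a periodic class, the two rows have disjoint supports.

**Example 1 (Lazy dynamics).** Suppose that each turn leaves the state unchanged with probability at least $\kappa$, for instance because the user repeats the request. Then $b=0$ and $\tau=1/\kappa$. The mixing time may be infinite.

**Example 2 (Mixing dynamics).** If every rule has mixing time at most $t_{\rm mix}$, we can take $b=t_{\rm mix}$ and $\kappa=1/2$.

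**Example 3 (Factorization and stationarity both fail).** A conversation starts in the state *early* and moves to the absorbing state *late* with probability $1-\gamma$ per turn. Each action is a guess of the opponent's state, and
$$r(z,z')=\tfrac12+\tfrac12\big(\mathbf 1\{a=s'\}-\mathbf 1\{a'=s\}\big).$$
As $\gamma\to1$, the probability $u=\gamma^h$ of being early becomes uniform on $[0,1]$ under $w$. The discounted probability that both conversations are early tends to $1/3$, while the product of the marginals tends to $1/4$.

A policy with a clock guesses correctly at rate $\mathbb E\max(u,1-u)=3/4$. A single rule achieves at most $\mathbb E[u^2+(1-u)^2]=2/3$. Thus every stationary Markov policy is exploitable by $1/24-o(1)$.

### 2.3 Useful facts

A *phase-type density of order $n$* is the density of the absorption time of a continuous-time Markov chain with $n$ transient states.

**Fact 1 (Steepest increase; O'Cinneide [9], Yao [10]).** If $\phi$ is a phase-type density of order $n$, then $\phi(t)/t^{n-1}$ is nonincreasing on $(0,\infty)$.

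Consequently, for every generator $Q$ on $n$ states and all $s,s'$,

$$
t\mapsto t^{-(n-1)}e^{tQ}(s,s')\quad\text{is nonincreasing.} \tag{1}
$$

To see this for irreducible $Q$, start at $s$ and kill the chain at rate $\xi$ in $s'$. The absorption density divided by $\xi$ tends to $e^{tQ}(s,s')$ as $\xi\to0$. The general case follows by continuity.

**Fact 2 (Markov's inequality for polynomials [21]).** If $q$ has degree at most $m$ and $I$ is an interval of length $\ell$, then $\max_I|q'|\le(2m^2/\ell)\max_I|q|$.

### 2.4 The occupancy measure view

Run a counter alongside the conversation. It starts at $N_0=0$ and, after each turn, independently increases by one with probability $p$. A policy may read it or ignore it. The *occupancy measure of phase $k$* is the probability vector

$$
x_k^\pi=p\,\mathbb E\sum_{h\ge0}\mathbf 1\{N_h=k\}\,e_{Z_h}.
$$

Write $(x_kf)(s)=\sum_zx_k(z)f(s|z)$ and $x_{-1}f=e_{s_0}$. Summing the one-step evolution of $(S_h,N_h)$ over $h$ shows that, for every policy, $x^\pi=(x^\pi_0,\dots,x^\pi_{K-1})$ belongs to

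$$
\mathcal F=\Big\{x\in(\Delta_{\mathcal Z})^K:\ \sum_ax_k(\cdot,a)=(1-p)\,x_kf+p\,x_{k-1}f\ \text{ for all }k\Big\}.
$$

A *phase policy* consists of rules $\pi_0,\dots,\pi_{K-1}$ and plays $\pi_{\min(N_h,K-1)}$ at turn $h$. Every $x\in\mathcal F$ is generated by the phase policy $\pi_k(a|s)\propto x_k(s,a)$. Indeed, once the rules are fixed, the constraints have a unique solution, because $I-(1-p)P$ is invertible.

Fix $\eta\in[0,1)$ and an integer $J\ge1$, and let $K=2J$. For $0\le j\le J$, define

$$
I_j=\{k:|k-j|\le\eta j\},\qquad \bar x_j=\frac1{|I_j|}\sum_{k\in I_j}x_k .
$$

Let $t$ be a random real time with density $w(t)=w_{\lfloor t\rfloor}$, and let $\omega$ be the law of $\min(\lfloor pt\rfloor,J)$. The finite game is

$$
B(x',x)=\sum_{j=0}^J\omega_j\,r(\bar x'_j,\bar x_j),\qquad x',x\in\mathcal F. \tag{Occ-Game}
$$

It is bilinear and satisfies $B(x',x)+B(x,x')=1$.

Finally, the *paced version* $\tilde\pi$ of a phase policy $\pi$ draws $\theta_1,\theta_2$ independently and uniformly from $[-\eta,\eta]$, once, at the start. It then runs $\pi$ with tick probability $pe^{\theta_1+\theta_2}$.

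## 3 Algorithm and convergence guarantees

We apply the optimistic update of [1, 15, 16] to (Occ-Game) and pace the result. Define

$$
c_k=\sum_j\omega_j\frac{\mathbf 1\{k\in I_j\}}{|I_j|},\qquad
\mathbb D(x,y)=\sum_{k<K}\Big(c_k+\frac1K\Big)\mathrm{KL}(x_k,y_k).
$$

> **Algorithm 1: Paced OMPO**
>
> **Input:** parameters $p,\eta,J$ and the number of updates $T$.
>
> 1. Let every block of $x^0=x^{-1}$ be uniform on $\mathcal Z$.
> 2. For $i=1,\dots,T$, set
> $$x^i=\arg\max_{x\in\mathcal F}\ B(x,\,2x^{i-1}-x^{i-2})-\mathbb D(x,x^{i-1}).$$
> 3. Let $\pi$ be the phase policy that generates $\frac1T\sum_{i=1}^Tx^i$.
>
> **Output:** the paced policy $\tilde\pi$.

### 3.1 Convergence guarantees of Paced OMPO

The main result says that the win rate against a paced policy factorizes through phase occupancy measures, whatever the opponent does. It is proved in Appendix B.3.

**Theorem 1 (Approximate factorization).** *Let Assumption 1 hold. Let $M\ge16$ be an integer, let $H\ge2M$, and set*

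$$
p=M/H,\qquad J=\lceil M\ln M\rceil,\qquad \eta=n^{-2/3}M^{-5/12}.
$$

*Then, for every phase policy $\pi$ and every policy $\pi'$,*

$$
\big|W(\pi',\tilde\pi)-B(x^{\pi'},x^{\pi})\big|\le
C\,\frac{n^{2/3}\log^3(nM)}{M^{1/12}}+C\,\frac{\tau\,n^{1/3}K^{7/6}}{H^{1/6}} .
$$

*Here $x^\pi$ and $x^{\pi'}$ are both taken at tick probability $p$.*

The first term does not depend on the transition probabilities or on the horizon. The second decreases as the horizon grows. This yields the infinite-horizon counterpart of the $O(\epsilon^{-1})$ guarantee of [1], proved in Appendix B.4.

**Theorem 2 (Convergence).** *Let Assumption 1 hold and let $\epsilon\in(0,\frac12)$. There are*

$$
K_0=\widetilde O(n^8\epsilon^{-12}),\qquad H_0=O(\tau^6n^2K_0^7\epsilon^{-6})
$$

*and, for every $H$, a choice of parameters such that Algorithm 1 outputs an $\epsilon$-approximate Nash equilibrium after*

$$
T=\Big\lceil\frac{4\ln|\mathcal Z|+2}{\epsilon}\Big\rceil
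$$

*updates. The number of phases is $K_0$ if $H\ge H_0$, and $O(H_0\log(1/\epsilon))$ otherwise.*

**Remark 1.** The proof of Theorem 1 uses neither the antisymmetry of $r$ nor that the players have the same dynamics. Applied once to each player, it approximates the value of any zero-sum game with independent private chains that satisfy Assumption 1.

### 3.2 Efficient implementation

Each update is a convex program in $K|\mathcal Z|$ variables. The finite game can also be solved directly by linear programming. Let $L$ be the input length, with $f$ and $r$ given as rational tables and $\gamma$ (or $H$) written in binary. The next result is proved in Appendix B.5.

**Theorem 3 (Polynomial time and logarithmic memory).** *Given a game satisfying Assumption 1 and an upper bound $\tau$ on its parameter, an $\epsilon$-approximate Nash equilibrium can be computed in time $\mathrm{poly}(L,\tau,1/\epsilon)$. The policy is time-homogeneous and uses $O(\log(n\tau/\epsilon))$ bits of memory. If $H\ge H_0$, both bounds hold with $\tau$ removed.*

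## 4 Hardness without aperiodicity

Say that an algorithm *solves* a game at accuracy $\epsilon$ if it samples the first action of some $\epsilon$-approximate Nash equilibrium. This notion does not depend on how policies are represented. The following theorem is proved in Appendix B.6.

**Theorem 4.** *Consider discounted games with two actions and arbitrary dynamics.*

1. *If they can be solved in time $\mathrm{poly}(L,1/\epsilon)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *There is a constant $\epsilon_0>0$ such that, under the randomized exponential time hypothesis, they cannot be solved at accuracy $\epsilon_0$ in time $L^{(\log L)^{1-\delta}}$ for any $\delta>0$.*

Adding self-loops of probability $\epsilon/(4H)$ changes every win rate by at most $\epsilon/2$ and makes $\log\tau$ polynomial in $L$ and $1/\epsilon$. So the dependence on $\tau$ in Theorem 3 cannot be made polylogarithmic unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

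## 5 Conclusion

In an aperiodic environment, a long preference game has only $\mathrm{poly}(n/\epsilon)$ effective stages, however slowly it mixes. A counter with a random pace realizes these stages, and optimistic mirror descent then keeps its $O(\epsilon^{-1})$ rate. With periodic dynamics, the failure of factorization makes the problem NP-hard. Appendix C lists open directions.

## Contents of the Appendix

Appendix A discusses related work, Appendix B contains the proofs, and Appendix C states limitations and open directions.

## A Related work

**RLHF under general preferences.** The multi-step formulations of [3–5] have a finite horizon and compare whole trajectories or final states. The game studied here, its occupancy formulation and the infinite-horizon question are due to [1]. The closest infinite-horizon work is [6]. It compares long-run state-action frequencies, so its objective is bilinear by definition. Under a unichain assumption it obtains stationary solutions and a linear program. Example 3 shows that stationary solutions do not suffice for (Game).

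**Games with independent chains.** Altman et al. [7] and Etesami [8] study average payoffs under ergodicity assumptions. To our knowledge, no earlier algorithm approximates the discounted game without such an assumption in time polynomial in $\log\frac1{1-\gamma}$. For a single reward-maximizing agent, horizon-free guarantees based on stationary policies appear in [14].

**Techniques.** Replacing time by exponentially distributed phases is classical [13]. Lemma 1 concerns the coin problem for bounded-width programs [12]. The critical exponent $1/3$ for that problem was found by Braverman, Garg and Zamir [11], and we give a short direct proof of the form we need. The optimistic analysis in Appendix B.4 is standard [1, 15, 16]. The hardness proof uses the Chinese remainder encoding of [17] and an idea from birthday repetition [18]. The new steps are the random pace, the stability estimates of Lemmas 3–5, and the resulting factorization.

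## B Proofs

### B.1 Finite chains are insensitive to the pace of time

**Lemma 1.** *Let $X_0,\dots,X_\ell$ be a Markov chain on $n$ states, not necessarily homogeneous. Let $g:\mathcal S\to[0,1]$ and $Y_j=\mathbb E[g(X_\ell)\mid X_j]$. Then*

$$
\sum_{j<\ell}\mathbb E|Y_{j+1}-Y_j|\le(n\ell)^{1/3}.
$$

*Proof.* Let $q_{js}=\Pr(X_j=s)$ and $a_{js}=\mathbb E[\,|Y_{j+1}-Y_j|\mid X_j=s]$. Since $Y$ is a martingale in $[0,1]$,

$$
\sum_{j,s}q_{js}a_{js}^2\le\sum_j\mathbb E(Y_{j+1}-Y_j)^2\le1 .
$$

Let $(X',Y')$ be an independent copy. Then $|Y_j-Y'_j|$ is a submartingale in $[0,1]$. On the event $X_j=X'_j=s$ it equals zero. On that event, its next value has conditional mean at least $a_{js}$, by Jensen's inequality applied to the increment of $Y'$. Hence $\sum_{j,s}q_{js}^2a_{js}\le1$.

Hölder's inequality over the $n\ell$ pairs $(j,s)$ now gives

$$
\sum_{j,s}q_{js}a_{js}=\sum_{j,s}(q_{js}a_{js}^2)^{1/3}(q_{js}^2a_{js})^{1/3}\le(n\ell)^{1/3}.\qquad\blacksquare
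$$

**Lemma 2.** *Let $Q$ be a generator on $n$ states and let $\phi(t)=e^{tQ}(s,s')$. For every $t>0$ and every integer $m\ge2$,*

$$
t|\phi'(t)|\le44\,nm^2\big(\phi(t)+2^{-m}\big).
$$

*Proof.* By (1), $tQe^{tQ}\le(n-1)e^{tQ}$ entrywise. The rows of the left side sum to zero, so $\|Qe^{tQ}\|\le2n/t$. Therefore, for $v\ge t$,

$$
|\phi^{(m)}(v)|\le\|Qe^{vQ/m}\|^m\le(2nm/t)^m .
$$

Let $\ell=t/(4en)$, and let $q$ be the Taylor polynomial of $\phi$ at $t$ of degree $m-1$. On $[t,t+\ell]$ we have

$$
|\phi-q|\le\frac{(2nm\ell/t)^m}{m!}\le2^{-m},\qquad
0\le\phi\le(1+\ell/t)^{n-1}\phi(t)\le2\phi(t),
$$

where the second bound uses (1). Since $q'(t)=\phi'(t)$, Fact 2 gives $|\phi'(t)|\le(2m^2/\ell)(2\phi(t)+2^{-m})$. The claim follows because $16e<44$. $\blacksquare$

**Lemma 3.** *Let $K\ge4$ and $\ell\le K$. Fix generators $Q_1,\dots,Q_\ell$ on $n$ states and durations $t_1,\dots,t_\ell\ge0$. Set $\mu(\theta)=e_{s_0}R_1\cdots R_\ell$, where $R_j=\exp(e^\theta t_jQ_j)$. Then*

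$$
\|\mu(\theta)-\mu(\theta')\|_1\le\Lambda|\theta-\theta'|,\qquad\Lambda=Cn^{4/3}K^{1/3}\log^2(nK).
$$

*Proof.* Fix $\theta$ and $g:\mathcal S\to[0,1]$. Let $X$ be the chain with transition matrices $R_j$, and let $V_j=R_{j+1}\cdots R_\ell\,g$. The rows of $\dot R_j=\partial_\theta R_j$ sum to zero, so

$$
\partial_\theta\langle\mu,g\rangle=\sum_{j,s,s'}\Pr(X_{j-1}=s)\,\dot R_j(s,s')\,\big(V_j(s')-V_{j-1}(s)\big).
$$

Take $m=\lceil\log_2(nK)\rceil$. Lemma 2 gives $|\dot R_j|\le44nm^2(R_j+2^{-m})$ entrywise. By Lemma 1,

$$
|\partial_\theta\langle\mu,g\rangle|\le44nm^2\big((nK)^{1/3}+nK2^{-m}\big)\le88nm^2(nK)^{1/3}.
$$

Integrate over $\theta$ and take the supremum over $g$. $\blacksquare$

### B.2 From continuous time to turns

The next lemma is the only place where aperiodicity enters.

**Lemma 4.** *Let $P$ be the matrix of a rule. If $t>0$ and $m\ge0$ is an integer with $|m-t|\le2$, then*

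$$
\|P^m-e^{t(P-I)}\|\le C\tau n^{1/3}t^{-1/6}.
$$

*Proof.* We first show that, for every integer $m\ge1$,

$$
\|P^m-P^{m-1}\|\le8\tau n^{1/3}m^{-2/3}. \tag{2}
$$

If $m\le2b$, the right side is at least $2$, so assume $m>2b$. Run the chain $X$ from any state, fix $g:\mathcal S\to[0,1]$, and consider the martingales

$$
Y_j=P^{m-j}g(X_j),\qquad Y'_j=P^{m-1-j}g(X_j).
$$

For $j<m-b$, put $v=P^{m-j-b-1}g$. Then $Y_{j+b+1}=v(X_{j+b+1})$ and $Y'_{j+b}=v(X_{j+b})$. Given $X_j$, the laws of $X_{j+b+1}$ and $X_{j+b}$ have a common part of mass at least $\kappa$. Integrating the triangle inequality over that part gives

$$
\kappa|Y_j-Y'_j|\le\mathbb E\big[\,|Y_{j+b+1}-Y_j|+|Y'_{j+b}-Y'_j|\ \big|\ X_j\big].
$$

Take expectations and sum over $j<m-b$. We have $\mathbb E|Y_j-Y'_j|\ge|Y_0-Y'_0|$, so Lemma 1 yields

$$
\kappa(m-b)|Y_0-Y'_0|\le(2b+1)(nm)^{1/3}.
$$

Since $m-b\ge m/2$, this proves (2).

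Summing (2) gives $\|P^m-P^{m'}\|\le24\tau n^{1/3}|m^{1/3}-m'^{1/3}|$ for all integers $m,m'\ge0$. Now $e^{t(P-I)}=\mathbb EP^N$, where $N$ is Poisson with mean $t$. Also $|u^{1/3}-t^{1/3}|\le|u-t|\,t^{-2/3}$ for $u\ge0$. Thus, for $t\ge1$,

$$
\mathbb E|N^{1/3}-m^{1/3}|\le(\sqrt t+2)\,t^{-2/3}\le3t^{-1/6}.
$$

For $t<1$ the claim is trivial. $\blacksquare$

For a phase policy run with tick probability $p$, let $d^{\,p}(t)$ be the law of $Z_{\lfloor t\rfloor}$.

**Lemma 5.** *Let $K\ge4$, $p,p'\in(0,1]$ and $t,t'>0$, with $pt=p't'\le K$. Then every phase policy satisfies*

$$
\|d^{\,p}(t)-d^{\,p'}(t')\|_1\le\Lambda|\ln(t/t')|+C\tau n^{1/3}K^{7/6}\min(t,t')^{-1/6}.
$$

*Proof.* Set $\pi_j=\pi_{K-1}$ for $j\ge K$, and let $P_j$ be the matrix of $\pi_j$. Put $u=pt$. Take a Poisson process of intensity $u$ on $[0,1]$, with $k$ points and spacings $D_0,\dots,D_k$. Let $F(u,t)$ be the law of the pair obtained by drawing a state from

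$$
e_{s_0}\,e^{tD_0(P_0-I)}\cdots e^{tD_k(P_k-I)}
$$

and then an action from $\pi_k$. After merging the factors with $j\ge K-1$, at most $K$ factors remain. Lemma 3, applied conditionally on the points, gives

$$
\|F(u,t)-F(u,t')\|_1\le\Lambda|\ln(t/t')|.
$$

It remains to show that $\|d^{\,p}(t)-F(u,t)\|_1\le C\tau n^{1/3}K^{7/6}t^{-1/6}$, since the same argument applies to $(p',t')$.

Rescale the Poisson process to $[0,t]$, where it has intensity $p$. For each $h<\lfloor t\rfloor$, couple its number of points in $(h,h+1]$ with the tick after turn $h$, so that they differ with probability at most $p^2$. Call the outcome good if they always agree and $(\lfloor t\rfloor,t]$ contains no point. The probability of a bad outcome is at most

$$
\min(1,\,tp^2+p)\le\min(1,\,2K^2/t)\le(2K^2/t)^{1/6}.
$$

Given a good outcome, the counter at turn $\lfloor t\rfloor$ equals $k$. The state then has law $e_{s_0}P_0^{m_0}\cdots P_k^{m_k}$ for integers $m_j$ with $|m_j-tD_j|\le2$. Replace the factors one at a time using Lemma 4. The total error is at most $C\tau n^{1/3}\sum_j(tD_j)^{-1/6}$.

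Given $k\ge1$, each $D_j$ has density at most $k$, so $\mathbb E[D_j^{-1/6}\mid k]\le\frac65k^{1/6}$. If $k=0$, then $D_0=1$. Hence

$$
\mathbb E\sum_jD_j^{-1/6}\le\tfrac65\,\mathbb E(k+1)^{7/6}\le CK^{7/6}.\qquad\blacksquare
$$

### B.3 Proof of Theorem 1

*Proof.* Let $d(t)=d^{\,p}(t)$, $d'(t)=d^{\pi'}_{\lfloor t\rfloor}$ and $\tilde d(t)=d^{\tilde\pi}_{\lfloor t\rfloor}$. Then

$$
W(\pi',\tilde\pi)=\int_0^\infty w(t)\,r(d'(t),\tilde d(t))\,dt .
$$

Define the averaging operator $(\Phi g)(t)=\mathbb E\,g(te^{\theta_1})$. Since $M\ge16$, we have $e^{2\eta}\le2$, so all tick probabilities are at most one. The density $w$ is nonincreasing, is bounded by $1/H$, and has mass at most $e^{1-t/H}$ beyond $t$. Therefore

$$
\int_0^\infty w(t)\,t^{-\alpha}dt\le\frac{H^{-\alpha}}{1-\alpha}\quad(0<\alpha<1),\qquad
\int_{J/p}^\infty w(t)\,dt\le\frac eM. \tag{3}
$$

**Step 1: Pacing averages the policy over time.** Let $t<J/p$ and $\theta=\theta_1+\theta_2$. Apply Lemma 5 to the pairs $(pe^\theta,t)$ and $(p,te^\theta)$. Their common product is at most $2J=K$. Averaging over $\theta$ gives

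$$
\|\tilde d(t)-\Phi^2d(t)\|_1\le2\eta\Lambda+C\tau n^{1/3}K^{7/6}t^{-1/6}. \tag{4}
$$

**Step 2: One average moves to the opponent.** A change of variables gives

$$
\int w\,r(d',\Phi^2d)\,dt=\mathbb E\int e^{-\theta_1}w(te^{-\theta_1})\;r\big(d'(te^{-\theta_1}),\Phi d(t)\big)\,dt .
$$

Because $w$ is nonincreasing, the densities $w(t)$ and $e^{-\theta_1}w(te^{-\theta_1})$ overlap in mass at least $e^{-|\theta_1|}$. Their total variation distance is thus at most $\eta$. As $\theta_1$ is symmetric,

$$
\Big|\int w\,r(d',\Phi^2d)\,dt-\int w\,r(\Phi d',\Phi d)\,dt\Big|\le\eta. \tag{5}
$$

**Step 3: Time averages are phase averages.** We claim that, for $t<J/p$ and $j=\lfloor pt\rfloor$,

$$
\|\Phi d(t)-\bar x^\pi_j\|_1+\|\Phi d'(t)-\bar x^{\pi'}_j\|_1\le C\Big(\eta+\frac1{\eta\sqrt{pt}}\Big). \tag{6}
$$

The argument is pathwise and holds whether or not the policy reads the counter, so we give it for $\pi$ only. We may assume $\eta\sqrt{pt}\ge1$, since otherwise (6) is trivial.

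Write $I_j=\{k_-,\dots,k_+-1\}$. Then $|k_\pm-(1\pm\eta)pt|\le2$. Let $h_k$ be the first turn at which the counter equals $k$. It has mean $k/p$ and variance at most $k/p^2$. By definition of the phase occupancy measures,

$$
\frac1p\sum_{k\in I_j}x_k^\pi=\mathbb E\int_{h_{k_-}}^{h_{k_+}}e_{Z_{\lfloor v\rfloor}}\,dv .
$$

The $\ell_1$ distance from this vector to $\int_{(1-\eta)t}^{(1+\eta)t}d(v)\,dv$ is at most

$$
\mathbb E|h_{k_-}-(1-\eta)t|+\mathbb E|h_{k_+}-(1+\eta)t|\le C\sqrt{pt}/p .
$$

The latter integral has mass $2\eta t$. After both vectors are normalized, their distance is therefore at most $C/(\eta\sqrt{pt})$.

Finally, $te^{\theta_1}$ has density $(1+O(\eta))/(2\eta t)$ on an interval with endpoints $(1\pm\eta+O(\eta^2))t$. Its law is thus within $C\eta$ in total variation of the uniform law on $[(1-\eta)t,(1+\eta)t]$. This proves (6).

**Step 4: Combining the errors.** By definition, $B(x^{\pi'},x^\pi)$ is the integral of $w(t)\,r(\bar x_j^{\pi'},\bar x_j^\pi)$ with $j=\min(\lfloor pt\rfloor,J)$. Equations (3)–(6) and $pH=M$ bound its distance from $W(\pi',\tilde\pi)$ by

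$$
C\Big(\eta\Lambda+\eta+\frac1{\eta\sqrt M}+\frac1M+\frac{\tau n^{1/3}K^{7/6}}{H^{1/6}}\Big).
$$

Substituting $\eta=n^{-2/3}M^{-5/12}$ and $K\le CM\ln M$ bounds each of the first four terms by $Cn^{2/3}M^{-1/12}\log^3(nM)$. $\blacksquare$

### B.4 Proof of Theorem 2

*Proof.* We first choose the parameters so that, for every phase policy $\pi$ and every $\pi'$,

$$
|W(\pi',\tilde\pi)-B(x^{\pi'},x^\pi)|\le\epsilon/2. \tag{7}
$$

Take $M=\widetilde O(n^8\epsilon^{-12})$ so that the first term in Theorem 1 is at most $\epsilon/4$, and put $K_0=2\lceil M\ln M\rceil$. For $H\ge H_0=C\tau^6n^2K_0^7\epsilon^{-6}$, we have $H\ge2M$, and the second term is at most $\epsilon/4$.

If $H<H_0$, take instead $p=1$, $\eta=0$ and $J=\lceil H\ln(2/\epsilon)\rceil$. Then $x_k^\pi=d_k^\pi$. Only turns $h\ge J$ contribute an error, and their total weight is at most $\epsilon/2$.

Next we analyze the updates. Let $G$ be the bilinear form obtained from $B$ by replacing $r(z,z')$ with $r(z,z')-\frac12$. It is antisymmetric and equals $B-\frac12$ when all blocks have mass one. Write $\|u\|_c^2=\sum_kc_k\|u_k\|_1^2$, and note that $\sum_kc_k=1$. Jensen's and Pinsker's inequalities give

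$$
|G(u,v)|\le\tfrac12\sum_j\omega_j\|\bar u_j\|_1\|\bar v_j\|_1\le\tfrac14\big(\|u\|_c^2+\|v\|_c^2\big),
\qquad \mathbb D(x,y)\ge\tfrac12\|x-y\|_c^2. \tag{8}
$$

The iterates are positive on every coordinate that does not vanish on all of $\mathcal F$, so the divergences below are finite. For $y\in\mathcal F$, optimality of $x^i$ and the three-point identity yield

$$
G(y-x^i,\,2x^{i-1}-x^{i-2})\le\mathbb D(y,x^{i-1})-\mathbb D(y,x^i)-\mathbb D(x^i,x^{i-1}). \tag{9}
$$

Put $\delta^i=x^i-x^{i-1}$, so that $\delta^0=0$. Summation by parts, (8) and $\|y-x^T\|_c^2\le4$ give

$$
\sum_{i=1}^TG(y-x^i,\delta^i-\delta^{i-1})
=G(y-x^T,\delta^T)+\sum_{i=1}^TG(\delta^i,\delta^{i-1})
\le1+\tfrac12\sum_{i=1}^T\|\delta^i\|_c^2. \tag{10}
$$

Sum (9) over $i$ and add (10). The second arguments of $G$ add up to $x^i$, and $G(x^i,x^i)=0$. By (8), the negative divergences absorb the last sum in (10). Hence

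$$
\sum_{i=1}^TG(y,x^i)\le\mathbb D(y,x^0)+1\le2\ln|\mathcal Z|+1 .
$$

Take $y=x^{\pi'}$ and divide by $T$. This gives $B(x^{\pi'},x^\pi)\le\frac12+\epsilon/2$, and (7) completes the proof. $\blacksquare$

### B.5 Proof of Theorem 3

*Proof.* Choose the parameters as in Appendix B.4, so that (7) holds. Approximate $\omega$ by a rational distribution within total variation $\epsilon/8$. This needs powers of $\gamma$ to polynomially many bits, which repeated squaring provides. The sets $I_j$ are computable exactly because $\eta^{12}$ is rational.

The resulting symmetric game on the rational polytope $\mathcal F$ has value $1/2$. Dualizing the inner maximum in $\min_x\max_{x'}B(x',x)$ gives a linear program of size $\mathrm{poly}(L,K,1/\epsilon)$. Its solution defines a phase policy $\pi$ with $W(\pi',\tilde\pi)\le\frac12+\frac58\epsilon$ for all $\pi'$.

If $\eta>0$, round the random tick probability down to a rational grid of $O(K/\epsilon)$ values, with relative error at most $\epsilon/(8K)$. Each waiting time between ticks changes in total variation by at most this relative error. Only the first $K-1$ ticks affect the policy, so every win rate changes by at most $\epsilon/8$. Approximating the distribution on the grid by a rational one costs another $\epsilon/8$.

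The final policy stores its grid index and $\min(N_h,K-1)$. This takes $O(\log(K/\epsilon))$ bits and needs no access to $h$. The bounds on $K$ in Theorem 2 finish the proof. $\blacksquare$

### B.6 Proof of Theorem 4

*Proof.* Take a 3-CNF formula with $m$ clauses. Suppose that either it is satisfiable, or every assignment satisfies at most a fraction $1-g$ of the clauses.

Let $q_i$ be the $i$-th prime, one for each variable, and let $D=\prod_iq_i$. A turn $h$ encodes the assignment in which variable $i$ is true exactly when $q_i$ divides $h$. By the Chinese remainder theorem, every assignment is encoded by some $h\in[1,D]$. For a set $R$ of clauses, let $q(R)$ be the product of the primes of its variables.

We use independent random sets of clauses $R,R'$, specified below. They intersect in at most one clause, and each clause lies in the intersection with probability $\rho/m$.

**The game.** A state has two parts.

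- The *audit part* draws $R$ on the first transition and thereafter stores $(R,\,h\bmod q(R))$. Actions do not affect it.
- The *control part* chooses at turn $0$ between settling forever and waiting. A waiting conversation may commit at any turn $h^*\ge1$. The transition then draws $R'$, and the control part thereafter stores $(R',\,(h-h^*)\bmod q(R'))$.

Define a score $\sigma(z,z')$ as follows. If $z$ has settled, the score is $\rho(1-g/2)$. Suppose instead that $z$ has committed and its set $R'$ meets the audit set of $z'$. The difference of the two stored residues then determines the values that $h^*$ assigns to the variables of the common clause. The score is $1$ if these values satisfy the clause. In all other cases it is $0$. Set

$$
r(z,z')=\tfrac12+\tfrac12\big(\sigma(z,z')-\sigma(z',z)\big),\qquad \gamma=1-\frac g{4D}.
$$

Since $\log D=O(m\log m)$, the discount factor has polynomially many bits.

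**Analysis.** The expected discounted score $U(\pi)$ does not depend on the opponent's policy. Thus $W(\pi',\pi)=\frac12+\frac12(U(\pi')-U(\pi))$.

Settling earns $\gamma\rho(1-g/2)$. After a commitment at $h^*$, the expected score per turn is $\rho$ times the fraction of clauses that $h^*$ satisfies. If the formula is unsatisfiable, waiting therefore earns at most $\gamma\rho(1-g)$. If it is satisfiable, waiting can earn at least $\gamma^{D+1}\rho\ge\gamma\rho(1-g/4)$.

In both cases, the wrong first action loses at least $\rho g/8$ in $U$. At accuracy $\epsilon=\rho g/48$, an approximate equilibrium takes that action with probability at most $1/3$. Sampling its first action therefore decides satisfiability.

**Part 1.** Let $R$ and $R'$ be uniformly random single clauses, so $\rho=1/m$. Every formula meets the promise with $g=1/m$. Both $L$ and $1/\epsilon$ are polynomial in $m$.

**Part 2.** Dinur's PCP theorem [19] maps a 3-CNF formula of size $v$, in polynomial time, to one with $v\,\mathrm{polylog}(v)$ clauses and an absolute constant gap $g$. Duplicate clauses to make $m$ a perfect square, which reduces $g$ by at most a factor of four.

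Arrange the clauses in a square grid. Let $R$ be a uniformly random row and $R'$ a uniformly random column. Then $\rho=1$, the accuracy is constant, and the game can be written in time $2^{O(\sqrt m\log m)}$.

A running time of $L^{(\log L)^{1-\delta}}$ would decide the original formula in randomized time $2^{o(v)}$. By the sparsification lemma [20], this contradicts the randomized exponential time hypothesis. $\blacksquare$

## C Limitations and open directions

The polynomials in Theorem 2 have large degree, so the result establishes tractability and does not prescribe practical parameters. The optimal number of phases is open.

We assume a known model with finitely many states, and the convergence rate concerns the averaged occupancy measure. Learning from samples and last-iterate rates are not treated. The output also depends on the discount factor.

Assumption 1 excludes some tractable environments, including deterministic ones in which periodic behavior is possible but avoidable. It would be useful to replace it with a condition that measures only the periodicity that no policy can escape.
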